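# Truncation and Mixing for Round Constructions of the Beta Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Stick-breaking builds a beta process in rounds of Poisson($\gamma$) atoms. Paisley, Blei and Jordan (2012) use these rounds both to truncate the process and to sample its posterior. We show that the two uses conflict. Given $M$ observations, let $W$ measure the number of observed atoms lost by truncating after $\alpha\log M$ rounds. Consider any construction with Poisson($\gamma$) rounds and $W\le c\log M$, and any exact sampler that moves the concentration $\alpha$ only by Gibbs draws given the round indicators. We prove that decorrelating $\alpha$ takes at least order $(\log M)^3/W^2$ iterations. This holds for every likelihood, under a prior on $(\alpha,\gamma)$ with density bounded above and below on a compact rectangle. When the binary features are observed, the bound is attained for $W\asymp(\log M)^\beta$, $0\le\beta<1$, and stick-breaking attains it at $\beta=1/2$. We also show that a blocked version of the published sampler makes $\alpha$ drift at an explicit speed that does not depend on the true parameters.

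## 1 Introduction

The beta process (Hjort, 1990) is the mixing measure of the Indian buffet process (Thibaux and Jordan, 2007). Paisley et al. (2010) constructed it by stick-breaking. Paisley, Blei and Jordan (2012), henceforth PBJ, identified the rounds of this construction as independent Poisson processes, and obtained from them a truncation bound and an MCMC algorithm. In their experiment the algorithm recovered the latent features but not the concentration $\alpha$ or the mass $\gamma$. They suspected their prior on the round indicators.

Later work has concentrated on truncation (Wang and Carin, 2012; Campbell et al., 2019) and on samplers that avoid the indicators (Paisley and Jordan, 2016). It is well understood that informative auxiliary variables slow a Gibbs sampler (Liu, Wong and Kong, 1994; Papaspiliopoulos, Roberts and Sköld, 2007). Hastie, Liverani and Richardson (2015) report mixing difficulties for Dirichlet process mixtures with unknown concentration. For round constructions of the beta process, we know of no earlier bound on mixing and no result that links mixing to truncation.

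In this paper we ask whether another choice of rounds could improve both of PBJ's results. We prove that the decorrelation time $\tau$ and the truncation loss $W$ satisfy $\tau W^2\gtrsim(\log M)^3$, for Poisson($\gamma$) rounds with $W\le c\log M$, compactly supported priors, and Gibbs updates of $\alpha$ given the indicators (Section 3). For observed features we show that this bound is sharp along the whole curve, and that stick-breaking lies on the curve (Section 4). In Section 5 we return to the reported inaccuracy and calculate the drift that the published updates produce when the variables of each atom are drawn as a block.

## 2 The Beta Process and Its Rounds

This section defines round constructions and their truncation loss, and collects the facts we need about observed atoms. Throughout, $L=\log M$ and $M$ is large. The parameters $\alpha$ and $\gamma$ range over compact subintervals of $(0,\infty)$, and the interval for $\alpha$ is $A=[\alpha_-,\alpha_+]$. Positive constants $c,C$ may change from line to line and are uniform over these intervals. For a weight $\pi$ we write $\ell=\log(1/\pi)$.

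### 2.1 Round constructions

The weights of a beta process $H$ form a Poisson process with mean measure $\gamma\lambda_\alpha$, where
$$\lambda_\alpha(d\pi)=\alpha\pi^{-1}(1-\pi)^{\alpha-1}d\pi .$$
Locations are i.i.d. from a fixed non-atomic distribution. The tail function $u_\alpha(\pi)=\lambda_\alpha((\pi,1])$ satisfies
$$u_\alpha(\pi)=\alpha\ell+O(1),\qquad \partial_\alpha u_\alpha(\pi)=O(1+\ell).\tag{1}$$

A *round construction* is a jointly measurable family of probability densities $f_i(\pi|\alpha)$, $i\ge1$, such that $\sum_i f_i(\pi|\alpha)d\pi=\lambda_\alpha(d\pi)$ for every $\alpha\in A$. Round $i$ has a Poisson($\gamma$) number of atoms with weights drawn from $f_i$. The superposition of the rounds is a beta process. We write $d$ for the round of an atom.

In stick-breaking, $f_i$ is the density of the $i$th piece of a Beta$(1,\alpha)$ stick. Let $w$ be the length of the stick before that piece is removed, so that $w=1$ in round one, and let $t=-\log w$. For $i>1$, PBJ give the joint density
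$$f_i(\pi,w|\alpha)=\frac{\alpha^i}{(i-2)!}\,w^{-1}t^{i-2}(w-\pi)^{\alpha-1},\qquad 0<\pi<w<1.$$

**Lemma 1 (the round given the weight)** *Under stick-breaking, an atom of weight $\pi$ has $d=1$ with probability $\pi$. Otherwise $V=\pi/w$ satisfies $1-V=(1-\pi)e^{-\varepsilon/\alpha}$ with $\varepsilon$ standard exponential, and $d=2+N_t$, where $N_t\sim\mathrm{Poisson}(\alpha t)$ given $(\pi,w)$.*

*Proof.* The ratio of $f_1$ to the density of $\lambda_\alpha$ is $\pi$. For $i>1$,
$$f_i(\pi,w|\alpha)\,dw=\frac{\alpha}{\pi}\cdot\alpha(1-V)^{\alpha-1}dV\cdot e^{-\alpha t}\frac{(\alpha t)^{i-2}}{(i-2)!},\qquad \pi<V<1.\qquad\square$$

### 2.2 Observed atoms

Let $X=X_{1:M}$ be Bernoulli processes drawn from $H$. An atom is *observed* if its count $m$ of ones is positive. We index the observed atoms by $k=1,\dots,T$ and set $y_k=\log(M/m_k)$. By the marking theorem (Kingman, 1993), the triples $(\pi_k,d_k,m_k)$ form a Poisson process with mean measure
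$$\gamma\binom Mm\pi^m(1-\pi)^{M-m}f_i(\pi|\alpha)\,d\pi.\tag{2}$$
We use three consequences.

**(a)** The mean of $T$ is $\gamma h(\alpha)$, where $h(\alpha)=\sum_{j=0}^{M-1}\alpha/(\alpha+j)=\alpha L+O(1)$. The mean number of atoms with count $m\le M/2$ is $(\gamma\alpha/m)(1+O(m/M))$, and the mean number with larger counts is $O(1)$. A subinterval of $[0,L]$ of length $s$ therefore contains a Poisson number of the $y_k$, with mean $\gamma\alpha s+O(1)$.

**(b)** Given $\alpha$ and $X$, the weights are independent and $\pi_k\sim\mathrm{Beta}(m_k,M-m_k+\alpha)$. We have $\mathbb E\pi_k\le m_k/M$ and $\mathbb E\pi_k^{-1/2}\le C(M/m_k)^{1/2}$. Hence $\ell_k-y_k$ has exponential tails, uniformly in $m_k$ and $M$. Under stick-breaking, Lemma 1 shows that $\log V_k$, and so $t_k-y_k$, has such tails too.

**(c)** Let
$$D(\alpha)=\sum_k\mathbb E[-\log(1-\pi_k)\mid\alpha,X]=\sum_k\sum_{j=1}^{m_k}\frac1{M-j+\alpha}.$$
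Then $D=\sup_{\alpha\in A}D(\alpha)$ has bounded mean. Indeed, the values of $D(\alpha)$ are within a constant factor of one another. At the $\alpha$ that generated the data, the mean is at most $-\gamma\int\log(1-\pi)\lambda_\alpha(d\pi)<\infty$.

### 2.3 Truncation loss

Let $E$ be the event that an atom beyond round $R$ is observed. PBJ bound the truncation error by $\mathbb P(E)$, and their Theorem 3 applies to any round construction:
$$\mathbb P(E)=1-e^{-\gamma e_R(M,\alpha)},\qquad e_R(M,\alpha)=\sum_{i>R}\int\big(1-(1-\pi)^M\big)f_i(\pi|\alpha)\,d\pi .$$
Each term of the sum is at most one, so $e_R\ge h(\alpha)-R$. No construction can therefore be accurate with fewer than $\alpha L-O(1)$ rounds. We define the *truncation loss* by what is still missing at this level, for the worst sample size up to $M$:
$$W=\sup_{\alpha\in A}\ \max_{1\le M'\le M}\ e_{\lceil\alpha\log M'\rceil}(M',\alpha).$$
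The case $M'=1$ shows that $W\ge1$. If $\Delta$ further rounds always give $\mathbb P(E)\le1/2$, then $W\le\Delta+O(1)$. Our lower bound therefore also applies with the number of excess rounds in place of $W$.

## 3 A Lower Bound from the Poisson Process

In Sections 3 and 4, $(\alpha,\gamma)$ has a prior on a nondegenerate compact rectangle $A\times[\gamma_-,\gamma_+]$, with density bounded above and below. The data $Y$ are drawn from an arbitrary kernel given $X$. We first prove two lemmas: the data leave $\alpha$ uncertain, while the round indicators nearly determine it. The lower bound follows from the gap between the two.

### 3.1 What the data reveal about $\alpha$

The first lemma is a routine use of the formula $\exp\{-\frac12\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\}$ for the Hellinger affinity of Poisson processes with mean measures $\nu$ and $\nu'$ (Liese, 1975). Let $\psi$ be the digamma function.

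**Lemma 2 (persistent uncertainty)** *If $\alpha\gamma=\alpha'\gamma'=\rho$, the two laws of $H$ have affinity*
$$\exp\Big\{-\rho\Big[\psi\big(\tfrac{\alpha+\alpha'}2\big)-\tfrac12\psi(\alpha)-\tfrac12\psi(\alpha')\Big]\Big\}>0.$$
*Consequently $\mathbb E\,\mathrm{Var}(\alpha|Y)\ge v_0$, where $v_0>0$ depends only on the prior.*

*Proof.* For the affinity, expand the square and use
$$\int_0^1\pi^{-1}\big[(1-\pi)^{x-1}-(1-\pi)^{x'-1}\big]d\pi=\psi(x')-\psi(x).$$
The data depend on the parameters only through $H$, so $\mathbb E\,\mathrm{Var}(\alpha|Y)\ge v_0:=\mathbb E\,\mathrm{Var}(\alpha|H,\alpha\gamma)$. If $v_0$ were zero, $\alpha$ would be a function of $(H,\alpha\gamma)$. Almost every pair of parameters on almost every curve $\alpha\gamma=\rho$ would then give mutually singular laws, which contradicts the positive affinity. $\square$

For example, $(\alpha,\gamma)=(1,2)$ and $(2,1)$ have affinity $16/e^3$. The two error probabilities of any test between them sum to more than $0.39$, even if all of $H$ is seen.

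### 3.2 What the rounds reveal about $\alpha$

The next lemma assumes no smoothness of the construction in $\alpha$. Accurate truncation controls the indicators only in first moment, so we combine them with the robust estimator of Huber (1964).

**Lemma 3 (indicators determine $\alpha$)** *For every round construction there are a function $g$ on $A$ and a statistic $\hat\alpha$ of the pairs $(m_k,d_k)_{k\le T}$ such that*
$$|g(\alpha)-\alpha|\le C\,\frac WL,\qquad \mathbb E\big[(\hat\alpha-g(\alpha))^2\mid\alpha,\gamma\big]\le C\,\frac{W^2}{L^3}.$$
*The constant does not depend on the construction.*

*Proof.* Fix $\alpha$, and let $\Lambda$ be the measure $f_i(\pi|\alpha)d\pi$ on pairs $(\ell,i)$.

*Rounds follow weights.* Take $s\in[0,L]$ and $M'=\lfloor e^s\rfloor$. If $\ell\le s$, then $1-(1-\pi)^{M'}\ge1-e^{-1/2}>1/3$. At most one round $i>\alpha s$ fails to exceed $\lceil\alpha\log M'\rceil$, so
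$$\Lambda\{\ell\le s,\ i>\alpha s\}\le3W+1.$$
Every round has mass one, so $\Lambda\{i\le\alpha s\}=\lfloor\alpha s\rfloor$. By (1), $\Lambda\{\ell\le s\}=\alpha s+O(1)$. Subtracting gives
$$\Lambda\{\ell>s,\ i\le\alpha s\}\le CW.$$
We add these two bounds and integrate over $s\in[0,L]$:
$$\int\big|\ell\wedge L-(i/\alpha)\wedge L\big|\,d\Lambda\le CWL.\tag{3}$$

*One atom.* Keep the observed atoms with $y_k\in[L/4,L/2]$, and set $r_k=d_k/y_k$. By (a), their number is Poisson with mean $\mu\asymp L$. For these atoms,
$$|r_k-\alpha|\wedge1\le\frac CL\big|y_k-(d_k/\alpha)\wedge L\big|\le\frac CL\Big(|y_k-\ell_k|+\big|\ell_k\wedge L-(d_k/\alpha)\wedge L\big|\Big).$$
The measure (2), summed over $m$, is at most $\gamma\Lambda$. By (b) and (3), the common distribution of the $r_k$ therefore satisfies
$$\mathbb E\big[|r-\alpha|\wedge1\big]\le\sigma/8,\qquad\text{where }\sigma=C_1W/L\tag{4}$$
for a constant $C_1$. If $\sigma>1$, the lemma holds with $g=\hat\alpha=\alpha_-$. Assume that $\sigma\le1$.

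*All atoms.* Let $\chi(x)$ be $x/(3\sigma)$ clipped to $[-1,1]$, and let $\Psi(x)=\mathbb E\chi(r-x)$. By (4), $|\Psi(\alpha)|\le1/8$ and $\mathbb P(|r-\alpha|>\sigma)\le1/8$. The second bound shows that $\Psi$ decreases at rate at least $1/(4\sigma)$ on $[\alpha-2\sigma,\alpha+2\sigma]$. So $\Psi$ has a unique zero $g(\alpha)$, and $|g(\alpha)-\alpha|\le\sigma/2$.

Let $\hat\alpha$ be the midpoint of the zero set of the nonincreasing function $x\mapsto\sum_k\chi(r_k-x)$, projected onto $[\alpha_--1,\alpha_++1]$. If no atom was kept, let $\hat\alpha=\alpha_-$.

For $0<x\le\sigma$ put $z=x/(4\sigma)$, so that $\Psi(g(\alpha)+x)\le-z$. The exponential formula for Poisson sums and the inequality $e^q-1\le q+q^2$ for $|q|\le1$ give
$$\mathbb P(\hat\alpha>g(\alpha)+x)\le\mathbb E\exp\Big\{\frac z2\sum_k\chi\big(r_k-g(\alpha)-x\big)\Big\}\le e^{-\mu z^2/4}.$$
The lower tail has the same bound. Integrating, the mean squared error is at most $C\sigma^2/L+Ce^{-cL}$. Since $W\ge1$, this is at most $CW^2/L^3$. $\square$

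### 3.3 The trade-off

We call a sampler *round-conditional* if each iteration has two parts:

1. Any move that preserves the posterior and leaves $\alpha$ unchanged.
2. A Gibbs draw of $\alpha$, possibly together with $\gamma$ or other variables, given the remaining variables $U$. These must determine the pairs $(m_k,d_k)_{k\le T}$.

The first part may update the features, weights and indicators in any way, and need not be reversible. This is the design of PBJ's algorithm, with exact conditionals.

Start the chain from the posterior, and let $\alpha_n$ be the value after $n$ iterations. Expectations also average over $Y$. The *decorrelation time* is
$$\tau=\min\big\{n:\ \mathbb E(\alpha_n-\alpha_0)^2\ge\mathbb E\,\mathrm{Var}(\alpha|Y)\big\}.$$
It is the first lag at which the average autocovariance of $\alpha$ has fallen by half.

**Theorem 1** *There are constants $c,C,M_0$, depending only on the prior, such that for $M\ge M_0$, every round construction, every likelihood and every round-conditional sampler,*
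$$\mathbb E(\alpha_n-\alpha_0)^2\le C\Big(\frac{W^2}{L^2}+\frac{nW^2}{L^3}\Big).$$
*In particular, if $W\le cL$, then $\tau\,W^2\ge cL^3$.*

*Proof.* We use a forward and backward martingale decomposition, an idea due to Lyons and Zheng (1988). Let $U_j$ be the variables conditioned on in the $j$th Gibbs draw, including $Y$. Let $\bar g_j$ be the posterior mean of $g(\alpha)$ given $U_j$. Then
$$g(\alpha_n)-g(\alpha_0)=\sum_{j=1}^n\big(g(\alpha_j)-\bar g_j\big)-\sum_{j=1}^n\big(g(\alpha_{j-1})-\bar g_j\big).$$

The $j$th term of the first sum has mean zero given everything before the $j$th draw. By stationarity, $\alpha_{j-1}$ also has the posterior law given $U_j$. Moreover, the chain after the draw depends on its past only through $U_j$. So the $j$th term of the second sum has mean zero given $U_j$ and everything after it. Within each sum, the terms are therefore orthogonal.

Since $\hat\alpha$ is a function of $U$, every term has second moment
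$$\mathbb E\,\mathrm{Var}(g(\alpha)|U)\le\mathbb E(g(\alpha)-\hat\alpha)^2\le CW^2/L^3 .$$
Thus $\mathbb E(g(\alpha_n)-g(\alpha_0))^2\le CnW^2/L^3$. The bound $|g(\alpha)-\alpha|\le CW/L$ gives the first claim. For the second, apply Lemma 2 and choose $c$ so that $CW^2/L^2\le v_0/2$. $\square$

## 4 Constructions That Attain the Bound

We now take $Y=X$ and consider the *two-block sampler*. It draws the variables of the observed atoms given $\alpha$ and $X$, and then draws $(\alpha,\gamma)$ given those variables and $X$. The variables of an atom are $(\pi,d)$, together with $w$ under stick-breaking. Unobserved atoms are integrated out. This sampler is round-conditional.

**Lemma 4 (an upper bound on $\tau$)** *Suppose that, given $\pi$, the other variables of an atom have a density whose square root is absolutely continuous in $\alpha$. Suppose also that its Fisher information is at most $C(1+\ell)^r$ for a fixed $r\ge0$. Then the two-block sampler has $\tau=O(L^{1+r})$.*

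The proof is a conductance argument and appears in the appendix.

**Theorem 2** *Let $Y=X$ and use the two-block sampler.*

*(i) Stick-breaking has $W\asymp L^{1/2}$ and $\tau\asymp L^2$.*

*(ii) For each $\beta\in[0,1)$ there is a round construction, not depending on $M$, with $W\asymp L^\beta$ and $\tau\asymp L^{3-2\beta}$. For all $M,R\ge1$ it satisfies*
$$\mathbb P(E)\le C\gamma M\exp\{-R/\alpha+CR^\beta\}.\tag{5}$$
*Here the constants may depend on $\beta$.*

*Proof.* It suffices to prove the upper bounds on $W$ and $\tau$, since Theorem 1 then supplies both lower bounds.

*Case (i).* By Lemma 1, $d$ is stochastically at most $2+\mathrm{Poisson}(\alpha\ell)$ given $\pi$. With $s=\log M'$,
$$e_{\lceil\alpha s\rceil}(M',\alpha)\le\int(1\wedge M'\pi)\,\mathbb P\big(2+\mathrm{Poisson}(\alpha\ell)>\alpha s\big)\,\lambda_\alpha(d\pi).$$
The ranges $\ell\le1$ and $\ell\ge s-\sqrt L$ contribute $O(\sqrt L)$. On the remaining range, $\lambda_\alpha$ has bounded density in $\ell$, and Chebyshev's inequality bounds the probability by $CL/(s-\ell)^2$. This also integrates to $O(\sqrt L)$.

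In Lemma 1, the probability that $d=1$ does not involve $\alpha$. The variable $V$ carries information $\alpha^{-2}$, and the Poisson variable carries $t/\alpha\le\ell/\alpha$. Lemma 4 applies with $r=1$.

*Case (ii).* Define knots by $x_{-1}=x_0=0$ and $x_{j+1}=x_j+2\lceil(1+x_j)^\beta\rceil$ for $j\ge0$. Let $q(z)=3z^2-2z^3$. For $u\in[x_j,x_{j+1}]$, set
$$\varphi_{j+1}(u)=q\Big(\frac{u-x_j}{x_{j+1}-x_j}\Big),\qquad\varphi_j(u)=1-\varphi_{j+1}(u),$$
and let all other $\varphi_l(u)$ be zero. These functions sum to one on $(0,\infty)$, and $n_j=\int\varphi_j=(x_{j+1}-x_{j-1})/2$ is an integer. For $j=0,1,\dots$ in turn, assign to the next $n_j$ rounds the measure
$$f_i(\pi|\alpha)\,d\pi=n_j^{-1}\varphi_j(u_\alpha(\pi))\,\lambda_\alpha(d\pi).$$
The map $u_\alpha$ carries $\lambda_\alpha$ to Lebesgue measure, so this is a round construction.

For an atom in group $j$, both $d$ and $u=u_\alpha(\pi)$ lie in $[x_{j-1},x_{j+1}]$. Hence $|d-u|\le C(1+u)^\beta$, and $d>R$ implies $u\ge R-CR^\beta$. By (1), $\pi\le Ce^{-u/\alpha}$. Therefore
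$$e_R(M,\alpha)\le CM\int_{R-CR^\beta}^\infty e^{-u/\alpha}du,$$
which proves (5). For every $M'\le M$, the same bound gives $e_R(M',\alpha)\le1$ at some $R=\alpha\log M'+O(L^\beta)$. Thus $W=O(L^\beta)$.

Finally, $q'^2/(q(1-q))\le12$ on $(0,1)$. For $u\in[x_j,x_{j+1}]$, the information in $d$ given $\pi$ is therefore at most
$$\frac{12\,(\partial_\alpha u_\alpha)^2}{(x_{j+1}-x_j)^2}\le C(1+\ell)^{2-2\beta},$$
by (1). Lemma 4 applies with $r=2-2\beta$. $\square$

So no round construction can lower the order of $W$ below that of stick-breaking without raising the order of $\tau$, and conversely.

The behavior for fixed $M$ and large $R$ can be improved at no such cost. Corollary 1 of PBJ has exponential rate $\log(1+1/\alpha)$. The bound (5) has the larger rate $1/\alpha$, the same as sorting atoms into rounds by size. For $\beta>1/2$, our construction has this better rate and also mixes faster than stick-breaking. It pays with a larger loss near $R=\alpha L$.

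## 5 MCMC Inference with the Published Updates

Theorem 1 concerns exact samplers. The updates printed in PBJ are not the exact conditionals, and we now calculate the effect of the difference.

### 5.1 The blocked algorithm

Let $\eta_i$ be the probability that an atom of stick-breaking round $i$ is observed. This is $\xi_i/\gamma$ in PBJ's notation. They draw $d_k$ with probability proportional to $\eta_if_i(\pi_k,w_k|\alpha)$. By (2), the exact conditional has no factor $\eta_i$, because the Bernoulli likelihood already accounts for the atom being observed.

We hold $X$ fixed, use gamma priors as PBJ do, and study the following iteration from the current value $\alpha$.

1. Draw $\gamma\sim\mathrm{Gamma}(b_1+T,\ b_2+h(\alpha))$.
2. For each observed atom, draw $(\pi,w,d)$ from the density proportional to $\eta_d\,f_d(\pi,w|\alpha)\,\pi^{m_k}(1-\pi)^{M-m_k}$.
3. Optionally, complete the rounds $i\le R:=\max_kd_k$. That is, add Poisson$(\gamma(1-\eta_i))$ atoms to round $i$, each conditioned to be unobserved.
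4. Draw the next $\alpha$ from $\mathrm{Gamma}(a_1+\sum d,\ a_2+\sum S)$, where $S=-\log(w-\pi)$ and the sums run over all atoms present.

Step 2 is an idealization. PBJ update its three variables one at a time, partly by Metropolis–Hastings, and treat $d=1$ separately. Our theorem is for the blocked draw. Their description can be read as including or excluding the completed atoms in step 4, so we treat both cases.

### 5.2 The drift of $\alpha$

**Theorem 3** *Let $X$ come from a beta process with any fixed parameters, and start the iteration at a fixed $\alpha_0>0$. Define $v$ by the table*

| | without step 3 | with step 3 |
|---|---|---|
| with the factor $\eta_d$, as published | $2-2\log2$ | $-2\log2$ |
| with the factor $\eta_d$ removed | $2$ | $0$ |

*For every $s_0>0$ with $\alpha_0+vs_0>0$, as $M\to\infty$,*
$$\max_{n\le s_0L}\Big|\alpha_n-\alpha_0-\frac{vn}L\Big|\to0\quad\text{in probability.}$$

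With the published factor, $\alpha$ thus passes any fixed upper bound, or approaches zero, within $O(\log M)$ iterations. This supports PBJ's suspicion that their prior on the indicators matters: it contributes $-2\log2$ to the speed. Omitting the unobserved atoms contributes a further $2$.

*Proof.* Let $\rho$ be the product of the true parameters. All estimates are uniform for $\alpha$ in a compact interval $J\subset(0,\infty)$ whose interior contains the limiting path. They hold on events for $X$ whose probability tends to one. By (a) and (c), we may assume that
$$T=\rho L+o(L),\qquad\sum_ky_k=\tfrac12\rho L^2+o(L^2),\qquad D\le\sqrt L.$$

The movement of $\alpha$ is driven by the sum of the variables $Z=d-\alpha S$. Let $\mathbb E_k$ denote the exact conditional law of atom $k$, without the factor $\eta_d$. By Lemma 1,
$$Z=1+\alpha\log(1-\pi)+\mathbf 1\{d>1\}\,(N_t-\alpha t+1-\varepsilon).\tag{6}$$
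Hence $\sum_k\mathbb E_kZ=T-\alpha D(\alpha)=\rho L+o(L)$.

*The factor $\eta_d$.* An atom is observed when its weight exceeds the minimum $U_M$ of $M$ uniform variables. Let $\zeta=\log(MU_M/V')$, with $V'\sim\mathrm{Beta}(1,\alpha)$ independent of $U_M$. This variable has uniformly exponential tails. For $i>1$,
$$\eta_i=\mathbb P\big(\Gamma_{i-1}\le\alpha(L-\zeta)\big)=\mathbb P(N'\ge i-1),\tag{7}$$
where $\Gamma_j\sim\mathrm{Gamma}(j,1)$ and $N'\sim\mathrm{Poisson}(\alpha(L-\zeta)_+)$ given $\zeta$. Also $\eta_1\to1$.

Put $F(t)=\mathbb E\eta_{2+N_t}=\mathbb P(N'>N_t)$. Differentiating the Poisson probabilities gives
$$\mathbb E[(N_t-\alpha t)\eta_{2+N_t}]=tF'(t)=-\alpha t\,\mathbb P(N'=N_t+1).$$
Let $x=(L-t)\sqrt{\alpha/(2L)}$, and let $\phi,\Phi$ be the standard normal density and distribution function. The event $|\zeta|>L^{1/4}$ has probability at most $Ce^{-cL^{1/4}}$. Off this event we apply the central and local limit theorems and the usual tail bounds for Poisson variables. For $0\le t\le L+L^{1/4}$, they give
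$$F(t)=\Phi(x)+o(1),\qquad|tF'(t)|\le C\sqrt L\,e^{-cx^2}+o(1),$$
and, for bounded $x$,
$$tF'(t)=-\sqrt{\alpha L/2}\,\big(\phi(x)+o(1)\big).$$

By (b), $|t_k-y_k|\le L^{1/4}$ except with probability $Ce^{-cL^{1/4}}$. We may therefore replace $x$ by $x_k=\sqrt{\alpha/(2L)}\,\log m_k\ge0$. In particular, $\mathbb E_k\eta_d=\Phi(x_k)+o(1)\ge1/3$. So the law in step 2 is at most three times the exact law.

Now multiply (6) by $\eta_d/\mathbb E_k\eta_d$, take expectations, and sum over $k$.

- The constant term gives $T$, and the logarithm gives $O(D)$.
- The term $1-\varepsilon$ gives $o(1)$ per atom, because it has mean zero and $F(t_k)-\Phi(x_k)\to0$ in probability.
- The term $N_t-\alpha t$ gives $-\sqrt{\alpha L/2}\,\sum_k\phi(x_k)/\Phi(x_k)+o(L)$.

By (a), the measures $\sqrt{\alpha/(2L)}\sum_k\delta_{x_k}$ converge vaguely, in probability, to $\rho$ times Lebesgue measure on $[0,\infty)$. The Gaussian bound on $tF'$ controls the tails. Since $\int_0^\infty\phi/\Phi=\log2$, we obtain
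$$\sum_k\frac{\mathbb E_k[Z\eta_d]}{\mathbb E_k\eta_d}=\rho L(1-\log2)+o(L).\tag{8}$$

The appendix shows that step 3 adds $-\rho L+o(L)$ to the mean of $\sum Z$, and that $\alpha$ follows this mean divided by $\rho L^2/2$.

## 6 Conclusion

Accurate truncation forces the round of an atom to be close to $\alpha\log(1/\pi)$. The indicators then fix $\alpha$ far more precisely than any data can, and a Gibbs sampler must move in small steps. We have determined the resulting trade-off up to constants and shown that stick-breaking lies on it.

The hypotheses also indicate how to avoid this cost. One can integrate out the indicators when updating $\alpha$. One can also let the sizes of the rounds depend on $\alpha$. In the construction of Thibaux and Jordan (2007), for example, the round given the weight is geometric with parameter $\pi$, and so it carries no further information about $\alpha$.

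## Appendix

**Proof of Lemma 4** Fix a large constant $B$ and work on the event $\{T\le BL,\ D\le B\}$. By (a) and (c), it has probability at least $1-C/B$. Constants with subscript $B$ may depend on $B$.

*The posterior.* The likelihood of $X$ is proportional to
$$(\gamma\alpha)^Te^{-\gamma h(\alpha)}\prod_k\mathrm B(m_k,M-m_k+\alpha),$$
where $\mathrm B(\cdot,\cdot)$ is the beta function. After integrating over $\gamma$, the posterior density $p(\alpha)$ is proportional, within a constant factor, to
$$\mathbb P\big(\gamma_-h(\alpha)\le\Gamma_{T+1}\le\gamma_+h(\alpha)\big)\cdot\frac1{h(\alpha)}\Big(\frac\alpha{h(\alpha)}\Big)^T\prod_k\mathrm B(m_k,M-m_k+\alpha).$$
The first factor is a log-concave function of $\log h(\alpha)$, being a convolution of log-concave functions. The derivative of $\log h$ is bounded above and below on $A$. The logarithmic derivative of the remaining product is $O(1+T/L+D)$. Thus $p$ is a bounded perturbation of a log-concave density, after a bi-Lipschitz change of variable.

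A log-concave probability measure on an interval of length $l$ satisfies the following inequality (Lovász and Simonovits, 1993). If the interval is partitioned into three sets and the first two are at distance at least $\delta$, then the third has mass at least $\delta/l$ times the smaller of their masses. For any such partition $A_1,A_2,A_3$ of $A$, it follows that
$$p(A_3)\ge c_B\,\delta\min\{p(A_1),p(A_2)\}.\tag{9}$$

*The kernel.* Given $X$, the sequence $\alpha_n$ is a reversible chain with a positive semidefinite kernel $\mathcal K$ (Liu, Wong and Kong, 1994). Each beta weight has Fisher information at most $\psi'(\alpha_-)$. By (b) and the hypothesis, the variables of all observed atoms together have information at most $I=C_BL^{1+r}$.

The square roots of their joint densities at $\alpha$ and $\alpha'$ are therefore within $\frac12\sqrt I\,|\alpha-\alpha'|$ in $L^2$. This also bounds the total variation distance between $\mathcal K(\alpha,\cdot)$ and $\mathcal K(\alpha',\cdot)$. That distance is at most $1/2$ when $|\alpha-\alpha'|\le\delta:=I^{-1/2}$.

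*Conductance.* We follow the argument of Lovász (1999). For a measurable $G\subset A$, let
$$A_1=\{\alpha\in G:\mathcal K(\alpha,G^c)<1/4\},\qquad A_2=\{\alpha\in G^c:\mathcal K(\alpha,G)<1/4\},$$
and let $A_3$ be the rest of $A$. The first two sets are at distance at least $\delta$. By reversibility, the flow from $G$ to $G^c$ is at least $p(A_3)/8$.

Put $p_0=\min\{p(G),p(G^c)\}$. Either $p(A_3)\ge p_0/2$, or both $A_1$ and $A_2$ have mass at least $p_0/2$ and (9) applies. The conductance is therefore at least $c_B\delta$. The spectral gap is at least an absolute constant times the squared conductance (Lawler and Sokal, 1988), so it is at least $c_BL^{-1-r}$.

The average autocovariance at lag $n$ is now at most
$$(\alpha_+-\alpha_-)^2\big(C/B+e^{-c_Bn/L^{1+r}}\big).$$
Choosing first $B$ and then $n=O(L^{1+r})$ makes this less than $v_0/2$. The claim follows from Lemma 2. $\square$

**Proof of Theorem 3 (conclusion)** The observed atoms are independent in step 2, and each has a law at most three times the exact one. By (6), the sum of their $Z$'s has variance $O(TL+D^2)=O(L^2)$. By (b), (c) and the bound $\mathrm{Var}\log(1-\pi_k)\le\psi'(\alpha)$, the sum $\sum_k(S_k-y_k)$ has second moment $O(L^2)$.

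*The completed atoms.* For an unconditioned atom of round $i$, $\alpha S\sim\mathrm{Gamma}(i,1)$. So $Z$ has mean zero and variance $i$. Let $z_i=\mathbb E[Z\,\mathbf 1\{\text{observed}\}]$ for such an atom. Given $\gamma$ and $R$, the $Z$'s added in step 3 have total mean $-\gamma\sum_{i\le R}z_i$ and total variance at most $\gamma R^2$. By (6),
$$\sum_{i\ge1}z_i=\int\big(1+\alpha\log(1-\pi)\big)\big(1-(1-\pi)^M\big)\lambda_\alpha(d\pi)=h(\alpha)+O(1).$$

The Cauchy–Schwarz inequality gives $|z_i|\le\sqrt{i\eta_i}$. A Chernoff bound in (7) gives $\eta_i\le Ce^{-(i-\alpha L)/(2\sqrt L)}$ for $i\ge\alpha L$. Hence
$$\sum_i|z_i|=O(L^{3/2}),\qquad\sum_{i>\alpha L+K\sqrt L}|z_i|\le CLe^{-cK}\quad(K\ge0).$$

Order $\sqrt L$ observed atoms have $x_k\le1$. For fixed $K$, each of them independently has $d_k>\alpha L+K\sqrt L$ with probability bounded below. This holds with or without the factor $\eta_d$, since by (7) that factor is bounded below for $d\le\alpha L+(K+1)\sqrt L$. So $R>\alpha L+K\sqrt L$ except with probability $e^{-c_K\sqrt L}$.

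Given $\alpha$ and $X$, the variable $\gamma$ is independent of $R$, and $\mathbb E[\gamma]\,h(\alpha)=\rho L+o(L)$. Letting $K$ grow, we find that the added $Z$'s have total mean $-\rho L+o(L)$ and second moment $O(L^2)$.

Except with probability $o(1/L)$, we have $R\le R':=\lceil\alpha L+L^{0.6}\rceil$ and $\gamma\le C$. The number of added atoms is then Poisson with mean at most
$$\gamma\sum_{i\le R'}(1-\eta_i)=\gamma\big(R'-h(\alpha)+e_{R'}(M,\alpha)\big)=O(L^{0.6}).$$
The mean number of added atoms with $S>CL$ is exponentially small. So their $S$'s sum to $O(L^{1.6})$, except with probability $o(1/L)$.

*The path.* Step 4 can be written as
$$\alpha_{n+1}-\alpha_n=\frac{Q_n}{a_2+\sum S},\qquad Q_n=\Big(G_n-a_1-\sum d\Big)+\sum Z+a_1-a_2\alpha_n,$$
where $G_n\sim\mathrm{Gamma}(a_1+\sum d,\,1)$. The term in parentheses has mean zero and variance $O(L^2)$. Combining (8), its analogue without $\eta_d$, and the calculation for step 3, we have for $\alpha_n\in J$
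$$\mathbb E[Q_n\mid\alpha_n,X]=\tfrac12v\rho L+o(L),\qquad\mathbb E[Q_n^2\mid\alpha_n,X]=O(L^2).$$

By Chebyshev's inequality and the bound on the added atoms, the denominator equals $(1+O(L^{-1/4}))\sum_ky_k$ except with probability $o(1/L)$. Stop the chain when it leaves $J$. With probability tending to one, this estimate holds in each of the first $s_0L$ iterations up to the stopping time. Over those iterations $\sum_n|Q_n|=O_P(L^2)$. Uniformly in $n$, we therefore have
$$\alpha_n-\alpha_0=\frac2{\rho L^2}\sum_{j<n}Q_j+o_P(1).$$

The conditional means contribute $vn/L+o(1)$. By Doob's inequality, the remaining martingale is $O_P(L^{-1/2})$. The limiting path lies in the interior of $J$, so the probability of stopping before iteration $s_0L$ tends to zero. $\square$
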